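# Truthful and Pareto Optimal Budget Aggregation Leaves Almost All Voters with Almost Nothing in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ strategic voters who divide a budget among $m$ projects. Truthfulness, Pareto optimality and fairness are known to be incompatible. The known impossibility theorems, however, leave room for a truthful and efficient mechanism that serves most voters. We rule this out, using the worst-case $\ell_1$-distance framework of Caragiannis, Christodoulou and Protopapas.

For $\ell_1$ preferences and $m\ge n$, every deterministic, truthful and Pareto optimal mechanism has a profile in which all but $O(\sqrt{n\log n})$ voters each want a different single project, and these projects together receive at most $1/n$ of the budget. The outcome is at distance $2-o(1)$ from every division that gives each voter her fair share, and $2$ is the largest possible distance. No symmetry or continuity is assumed. For large $n\le m$, distance $2-\epsilon$ is still forced when outcomes only have to be within $\mathrm{poly}(\epsilon)$ of a Pareto optimal division.

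For approval ballots, every anonymous, neutral, truthful and Pareto optimal mechanism has a profile in which a $1-o(1)$ fraction of the voters get exactly zero, as $n$ and $m$ grow. Among anonymous, neutral and truthful mechanisms for approval ballots, we determine the asymptotic trade-off between the distances from efficiency and from proportionality, up to a constant factor.

## 1 Introduction

A city that lets its residents divide a budget has three natural goals. Residents should have no reason to misreport. No other division should help somebody without hurting anybody. Finally, the money should reach the population at large.

Two models of this problem have received most of the attention. In *budget aggregation* [10], each voter proposes a division and evaluates the outcome by its $\ell_1$ distance from her ideal one. With *approval ballots* [3], she names the projects she likes and wants to maximize their total funding.

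In both models, maximizing utilitarian welfare meets the first two goals and fails badly at the third. Suppose that each of ten thousand residents wants only the repair of her own street, and that exactly two of them live on the same street. A utilitarian mechanism spends the entire budget on that street.

Some failure is unavoidable. Brandt et al. [5] proved that no truthful and Pareto optimal budget aggregation mechanism is proportional. For approval ballots, Bogomolnaia, Moulin and Stong [3] proved that truthfulness and Pareto optimality force some voter to receive nothing. They assumed anonymity and neutrality, which Brandl et al. [4] later removed.

These theorems concern a handful of voters. Replacing voters by blocs turns them into statements about a fixed fraction of the electorate, which is one sixth in the case of [4]. They do not say whether the street example reflects a defect of utilitarianism or a defect of all truthful and efficient mechanisms.

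Caragiannis, Christodoulou and Protopapas [6] provide a way to ask this question quantitatively. They rate a mechanism by its worst-case $\ell_1$ distance from the mean of the proposals, a number between $0$ and $2$, and they show that it tends to $2$ for utilitarian mechanisms. They also suggest measuring the distance from the set of all fair divisions, in particular for approval ballots. We apply this idea to both fairness and efficiency, and ask: *how close to fair can a truthful mechanism be, if it is close to efficient?*

### 1.1 Our Contribution

All mechanisms in this paper are deterministic. Our first three results concern budget aggregation with $m\ge n$. A division satisfies *fair share* if every voter obtains at least $1/n$ of her proposal.

- **Any Pareto optimal mechanism (Theorem 1).** For every truthful and Pareto optimal mechanism and every $\eta\in(0,1]$, there is a profile in which the projects of all but $O(\sqrt{n\log(n/\eta)})$ voters together receive at most $\eta$. The worst-case distance from fair share is $2-O(\sqrt{\log n/n})$.
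- **Anonymous and neutral mechanisms (Theorem 2).** If the mechanism is also anonymous and neutral, it behaves exactly like the utilitarian one in the street example: two voters take everything.
- **Nearly Pareto optimal mechanisms (Theorem 3).** There are constants $c,C>0$ such that, for $n\ge C\epsilon^{-4}$, a truthful mechanism that always stays within $c\epsilon^{13}$ of a Pareto optimal division has worst-case distance at least $2-\epsilon$ from fair share. The tolerated inefficiency does not depend on $n$ or $m$.

For approval ballots we assume anonymity and neutrality, as in [3], and we let $k=\min\{n,m\}$.

- **Almost everybody gets zero (Theorem 5).** Every truthful and Pareto optimal mechanism has a profile in which only an $O(k^{-1/20})$ fraction of the voters have positive utility.
- **The trade-off (Theorems 4 and 5).** If a truthful mechanism may be at distance $\alpha$ from Pareto optimality, the best worst-case distance from the proportional divisions is $2-\Theta(\alpha)$ as $k\to\infty$.

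### 1.2 Further Related Work

Freeman et al. [10] introduced the truthful moving phantom mechanisms and observed the tension between Pareto optimality and proportionality within that class. Bounds on the distance from the mean were improved by Freeman and Schmidt-Kraepelin [11]. De Berg et al. [8] showed that other truthful mechanisms exist, and extended the lower bound $1-1/m$ of [6] to all truthful mechanisms that are anonymous, neutral and continuous. Cembrano et al. [7] study the welfare of proportional mechanisms and the compatibility of truthfulness with decomposability. They also discuss related 2026 work of Bei et al., which we know only indirectly. We claim no novelty for the statement that a *single* voter can be denied her share.

For approval ballots, Duddy [9] proved a further impossibility theorem, and Aziz, Bogomolnaia and Moulin [1] quantified the inefficiency of particular fair and truthful mechanisms. Aziz, Lederer and Vollen [2] keep efficiency and fairness and quantify the necessary manipulability.

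We borrow two proof ideas. Lemma 1 is the standard observation that voters with identical preferences cannot manipulate jointly (see, e.g., [12]). Letting a voter deviate to a symmetric profile, where efficiency restricts the support of the outcome, comes from the proofs for anonymous and neutral mechanisms in [3, 4].

### 1.3 Roadmap

Section 2 contains the definitions. Section 3 treats budget aggregation and Section 4 treats approval ballots. Section 5 discusses what remains open.

## 2 Preliminaries

There are $n\ge2$ voters and $m\ge2$ projects. A *division* is a vector $x\in[0,1]^m$ whose entries sum to $1$. We write $x(S)=\sum_{j\in S}x_j$, and we let $s^j$ be the division that gives everything to project $j$. The $\ell_1$ distance $d$ between divisions satisfies

$$d(x,y)\ \ge\ 2\,\bigl(y(S)-x(S)\bigr)\qquad\text{for every } S\subseteq[m]. \tag{1}$$

In budget aggregation, a voter with *peak* $v$ has utility

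$$u(v,x)=\sum_{j}\min\{v_j,x_j\}=1-\tfrac12 d(v,x).$$

We say that $x$ is *worth* $u(v,x)$ to $v$. A *mechanism* $f$ maps each profile $V=(v_1,\dots,v_n)$ of reported peaks to a division.

**Definition 1.** A mechanism is *truthful* if no voter can increase her utility by changing her report. A division is *Pareto optimal* if no other division is at least as good for all voters and better for one. A mechanism is Pareto optimal if all its outcomes are. It is *anonymous* if reordering the voters does not change the outcome, and *neutral* if renaming the projects renames the outcome accordingly.

A division $x$ satisfies *fair share* if $u(v_i,x)\ge 1/n$ for all $i$. Let $F(V)$ be the set of such divisions, and let $P(V)$ be the set of Pareto optimal divisions. These sets always intersect, since any maximizer of total utility over $F(V)$ is Pareto optimal.

**Definition 2.** The *unfairness* and the *inefficiency* of $f$ are

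$$\mathrm{unfair}(f)=\sup_V\ \inf_{y\in F(V)} d(f(V),y),\qquad \mathrm{ineff}(f)=\sup_V\ \inf_{y\in P(V)} d(f(V),y).$$

The *$\ell_1$-loss* of [6] is the worst-case distance from the mean $\frac1n\sum_i v_i$. The mean satisfies fair share, so every lower bound on unfairness also bounds the $\ell_1$-loss.

**Lemma 1.** Let $f$ be truthful, and fix the reports of the voters outside a set $G$. The outcome when all of $G$ report $v$ is worth at least as much to $v$ as the outcome under any other reports of $G$.

*Proof.* Change the reports of $G$ to $v$ one at a time. By truthfulness for a voter with peak $v$, no change lowers the worth of the outcome to $v$. ∎

## 3 Lower Bounds for Budget Aggregation

**Overview.** Suppose that two groups can each secure a small amount for their own projects. Let both also want a little of a common project, which a third voter supports. Pareto optimality requires that a group's demand for the common project be met before its own projects are funded.

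Either group can therefore understate that demand, let the other group's demand fund the project, and keep its own amount. A truthful mechanism must grant both groups this benefit when they are sincere. The common project is then funded at no cost to either group, and the argument repeats at a higher level.

We first make this precise, and then show how to find suitable groups.

### 3.1 An Escalation Lemma

Assume $m\ge n$, and regard project $i$ as the project of voter $i$. A *team* $(G,H,a)$ consists of disjoint sets $G,H\subseteq[n]$ of the same size $K\ge1$ and a further voter $a$. Voter $a$ always reports $s^a$. The proposal of $G$ *at level* $\lambda\in[0,1]$ is

$$v_G(\lambda)=\lambda s^a+\frac{1-\lambda}{K}\sum_{j\in G}s^j,$$

and $v_H(\lambda)$ is defined likewise. If $\delta>0$ and $\lambda\le 1-K\delta$, then every division $x$ satisfies

$$\min\{x_a,\lambda\}+\min\{x(G),\delta\}\ \le\ u(v_G(\lambda),x)\ \le\ \min\{x_a,\lambda\}+x(G). \tag{2}$$

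The upper bound holds for every $\lambda$. When $G$ reports at level $\lambda$, define its *waste* in $x$ as

$$w_G(x)=\min\bigl\{x(G),\ \max\{\lambda-x_a,0\}\bigr\}.$$

**Lemma 2.** Suppose that all of $G$ report $v_G(\lambda)$, voter $a$ reports $s^a$, and no voter outside $G$ assigns anything to a project in $G$.

(a) Every division $x$ satisfies $x_a\ge\min\{\lambda,u(v_G(\lambda),x)\}-w_G(x)$.

(b) Every Pareto optimal division $x$ satisfies $w_G(x)=0$.

*Proof.* (a) If $w_G(x)=x(G)$, use the upper bound in (2). Otherwise $w_G(x)\ge\lambda-x_a$.

(b) Suppose $x_a<\lambda$ and $x_j>0$ for some $j\in G$. Move a sufficiently small amount from $j$ to $a$. The members of $G$ gain that amount on $a$ and lose at most that amount on $j$. Nobody else loses, and voter $a$ gains. ∎

Now fix a team, and fix reports for all other voters that assign nothing to projects in $G\cup H$. Given levels $\lambda_0,\dots,\lambda_T$, let $V(r,t)$ be the profile in which $G$ reports at level $\lambda_r$ and $H$ reports at level $\lambda_t$.

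**Lemma 3 (Escalation).** Let $f$ be truthful. Let $b,w\ge0$, $h>0$ and $\delta\ge h+Tw$. Let $\lambda_t=b+th$ for $0\le t\le T$, with $\lambda_T\le1-K\delta$. Suppose that:

1. for every $t$, the utility of $G$ in $V(0,t)$ and the utility of $H$ in $V(t,0)$ are at least $b+\delta$;
2. in the outcome of every $V(r,t)$, both groups have waste at most $w$.

Then $x=f(V(T,T))$ satisfies $x_a\ge\lambda_T-w$, $x(G)\ge h$ and $x(H)\ge h$.

*Proof.* Put $p_r=\delta-rw$, so that $h\le p_r\le\delta$. We prove the following claim by induction on $r$.

> For all $t\ge r$, the utility of $G$ in $V(r,t)$ and the utility of $H$ in $V(t,r)$ are at least $\lambda_r+p_r$.

By (2) and Lemma 2(a), such a utility bound has two consequences. The projects of the group receive at least $p_r$ in total, and project $a$ receives at least $\lambda_r-w$. The case $r=T$ therefore gives the lemma.

The case $r=0$ is condition 1. Assume the claim for $r$, and let $t\ge r+1$.

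The outcome of $V(r,r)$ gives at least $p_r$ to $H$ and at least $\lambda_r-w$ to $a$. By (2), its worth to $v_H(\lambda_t)$ is at least

$$\lambda_r-w+p_r=\lambda_r+p_{r+1}\ge\lambda_{r+1}.$$

By Lemma 1, the utility of $H$ in $V(r,t)$ is at least $\lambda_{r+1}$.

Let $y=f(V(r,t))$. Since $\lambda_t\ge\lambda_{r+1}$, Lemma 2(a) applied to $H$ gives $y_a\ge\lambda_{r+1}-w$. The induction hypothesis for $G$ gives $y(G)\ge p_r$. By (2), the worth of $y$ to $v_G(\lambda_{r+1})$ is at least

$$\lambda_{r+1}-w+p_r=\lambda_{r+1}+p_{r+1}.$$

By Lemma 1, the utility of $G$ in $V(r+1,t)$ is at least this much. Exchanging the roles of $G$ and $H$ completes the induction. ∎

### 3.2 A Lower Bound for any Pareto Optimal Mechanism

A group can pose as a collection of unrelated single-minded voters. If the mechanism always funds many such voters, then a random group is likely to contain one of them. This will give condition 1.

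**Theorem 1.** Let $m\ge n$, let $f$ be truthful and Pareto optimal, and let $\eta\in(0,1]$. There are a profile $V$ and a set $D\subseteq[n]$ with

$$|D|\ \ge\ n-2\sqrt{n\ln(4n/\eta)}-3$$

such that every $i\in D$ reports $s^i$, and $f(V)$ gives at most $\eta$ in total to the projects in $D$.

*Proof.* Let $K=\lceil\sqrt{n\ln(4n/\eta)}\,\rceil$. It suffices to find $D$ with $|D|\ge n-2K-1$, so assume $2K+1<n$. Set

$$R=\lceil n/\eta\rceil,\qquad \delta=h=1/R,\qquad b=w=0,\qquad T=R-K,\qquad a=n.$$

For a set $G\subseteq[n-1]$ of size $K$ and $0\le t\le T$, let $U(G,t)$ be the profile in which $G$ reports $v_G(t/R)$ and every other voter $i$ reports $s^i$. Call a project in $[n-1]\setminus G$ *funded* in this profile if it receives at least $\delta$.

Suppose that some $U(G,t)$ has fewer than $K$ funded projects. Take $D$ to be the remaining projects of $[n-1]\setminus G$. Then $|D|\ge n-2K$, and these projects receive at most $n\delta\le\eta$ in total.

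Otherwise, choose disjoint sets $G,H\subseteq[n-1]$ of size $K$ uniformly at random. For each $t$, conditionally on $G$, the probability that $H$ contains no funded project of $U(G,t)$ is at most

$$(1-K/n)^K\le e^{-K^2/n}\le\frac{\eta}{4n}.$$

The same holds with $G$ and $H$ exchanged. There are $2(T+1)\le2R<4n/\eta$ such events, so some pair $G,H$ avoids all of them.

Apply Lemma 3 to the team $(G,H,n)$, with every other voter $i$ reporting $s^i$. Whatever the level of one group, the members $i$ of the other group can report $s^i$ and obtain at least $\delta$ on one of their projects. Condition 1 follows from (2) and Lemma 1. Condition 2 follows from Lemma 2(b).

Hence project $n$ receives at least $1-K/R\ge1-\eta$ in $V(T,T)$. Take $D=[n-1]\setminus(G\cup H)$. ∎

**Corollary 1.** Let $f$ be truthful and Pareto optimal. If $m\ge n$, then $\mathrm{unfair}(f)\ge2-O(\sqrt{\log n/n})$. For all $n$ and $m$, its $\ell_1$-loss is at least $2-O(\sqrt{\log k/k})$, where $k=\min\{n,m\}$.

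*Proof.* For $m\ge n$, take $\eta=1/n$. Every fair-share division gives at least $|D|/n$ to $D$, so (1) proves both claims.

For $n>m$, split the voters into $m$ nonempty blocs of size at most $2n/m$, and let each bloc report unanimously. This defines a Pareto optimal mechanism for $m$ voters, which is truthful by Lemma 1. Apply Theorem 1 with $\eta=1/m$. The blocs in $D$ contain a $1-O(\sqrt{\log m/m})$ fraction of the voters, and the mean gives at least this fraction to their projects. Now use (1). ∎

### 3.3 A Lower Bound for Anonymous and Neutral Mechanisms

With symmetry, we can identify the bad profile and its outcome exactly. Apart from unsupported projects, it is the profile used in [6] against utilitarian mechanisms.

**Theorem 2.** Let $m\ge n\ge3$, and let $f$ be truthful, Pareto optimal, anonymous and neutral. If voters $1$ and $n$ report $s^n$ and every other voter $i$ reports $s^i$, then the outcome is $s^n$. Consequently, $\mathrm{unfair}(f)\ge2-4/n$.

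*Proof.* Suppose that project $n$ receives $g<1$. Consider the team $(G,H,a)=(\{1\},\{2\},n)$, with every other voter $i$ reporting $s^i$. Set

$$\delta=h=\frac{1-g}{2n},\qquad b=g+\delta,\qquad w=0,\qquad T=2n-2.$$

Then $\lambda_T=1-\delta$, and condition 2 of Lemma 3 holds by Lemma 2(b).

To verify condition 1, let voter $1$ report at level $\lambda_t$, let voter $2$ report $s^2$, and call the outcome $x$. Truthfulness for the peak $s^n$ gives $x_n\le g<\lambda_t$. Thus $x_1=0$ by Lemma 2(b). Voter $1$ could obtain utility at least $g$ by reporting $s^n$, so $x_n=g$.

Pareto optimality gives nothing to the unsupported projects $j>n$. By anonymity and neutrality,

$$x_2=\dots=x_{n-1}=\frac{1-g}{n-2}\ge2\delta.$$

Since $1-b\ge2\delta$, the division $x$ is worth at least $g+2\delta=b+\delta$ to $v_H(b)$. By truthfulness, voter $2$ has at least this utility in $V(t,0)$. The statement for voter $1$ follows by symmetry.

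Lemma 3 now yields a division that gives at least $1-\delta$ to project $n$ and at least $\delta$ to each of projects $1$ and $2$. This is impossible. The bound on unfairness follows from (1) with $S=\{2,\dots,n-1\}$. ∎

### 3.4 A Lower Bound for Nearly Pareto Optimal Mechanisms

A single escalation can be stopped by wasting a tiny part of the budget. We therefore run linearly many escalations in parallel. Stopping them requires a total waste that does not vanish with $n$.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following holds for all $\epsilon\in(0,1)$ and $m\ge n\ge C\epsilon^{-4}$. Every truthful mechanism with $\mathrm{ineff}(f)\le c\,\epsilon^{13}$ has $\mathrm{unfair}(f)\ge2-\epsilon$.

*Proof.* Set

$$\rho=\frac\epsilon6,\qquad K=\Bigl\lceil\frac{10}{\rho}\ln\frac1\rho\Bigr\rceil,\qquad T=\Bigl\lceil\frac{65K}{\rho^2}\Bigr\rceil,\qquad \alpha=\frac{\rho^2}{64KT(T+1)^2}.$$

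Then $K\le10\rho^{-2}$, $T+1\le660\rho^{-4}$, and $\alpha=\Omega(\rho^8/K^4)=\Omega(\epsilon^{13})$. Moreover,

$$2(T+1)e^{-\rho K}\le1320\rho^6<\tfrac14. \tag{3}$$

It suffices to derive a contradiction from $n\ge T$, $\mathrm{ineff}(f)\le\alpha$ and $\mathrm{unfair}(f)<2-\epsilon$. We use Lemma 3 with

$$b=0,\qquad\delta=\rho/n,\qquad h=\delta/2,\qquad w=h/T.$$

These parameters satisfy $\delta=h+Tw$ and $\lambda_T+K\delta\le\frac1{12}+\frac16<1$.

*Many single-minded voters are funded.* Consider any profile in which each voter $i$ of a set $S$, with $|S|\ge(1-\rho)n$, reports $s^i$. We claim that at least $\rho n$ projects in $S$ receive at least $\delta$. Otherwise, more than $(1-2\rho)n$ of them receive less than $\rho/n$. By (1), the distance from every fair-share division would be at least $2(1-2\rho)(1-\rho)\ge2-\epsilon$.

*A random profile.* Let $M=\lfloor\rho n/(3K)\rfloor$. Since $\rho n\ge12K$, we have $M\ge\rho n/(4K)$. Choose a sequence of $M$ disjoint teams, with groups of size $K$, uniformly at random. Together they contain at most $\rho n$ voters. Every other voter $i$ reports $s^i$.

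Independently give each team a *state* $(r,t)$, meaning that its groups report at levels $\lambda_r$ and $\lambda_t$. With probability $1/2$ the state is $(T,T)$, and otherwise it is uniform on $\{0,\dots,T\}^2$.

Let $(G,H,a)$ be the first team, and let $Z$ consist of all the random choices except its state. Then $Z$ determines the profiles $V(r,t)$ of this team. We bound the probability that each condition of Lemma 3 fails.

*Condition 1.* Fix $t$, and condition on $H$, on $a$, and on the other teams and their states. Then $G$ is a uniformly random $K$-subset of the set $S$ of remaining voters, and $|S|\ge(1-\rho)n$.

Consider the profile in which $H$ reports at level $\lambda_t$ and every $i\in S$ reports $s^i$. This profile does not depend on $G$, and at least $\rho n$ projects in $S$ receive at least $\delta$. The set $G$ misses all of them with probability at most $e^{-\rho K}$. If it contains one, then its utility in $V(0,t)$ is at least $\delta$, by (2) and Lemma 1.

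The same argument applies to $H$. By (3), condition 1 fails with probability at most $1/4$.

*Condition 2.* Define the waste of a team as the larger waste of its two groups. By Lemma 2(b), a Pareto optimal division either gives nothing to a group's projects or meets its level on the common project. Teams use disjoint sets of projects, so the distance from an outcome to any Pareto optimal division is at least the sum of the teams' wastes. This sum is therefore at most $\alpha$. The teams are exchangeable, so the first has expected waste at most $\alpha/M$.

Let $W(r,t)$ be the waste of the first team in $f(V(r,t))$. Each state has probability at least $1/(2(T+1)^2)$, independently of $Z$. Hence

$$\mathbb E\Bigl[\sum_{r,t}W(r,t)\Bigr]\le\frac{2(T+1)^2\alpha}{M}.$$

Since $Mw\ge\rho^2/(8KT)$, Markov's inequality shows that condition 2 fails with probability at most

$$\frac{2(T+1)^2\alpha}{Mw}\le\frac14.$$

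*The contradiction.* With probability at least $1/4$, both conditions hold and the first team is in state $(T,T)$. By Lemma 3, its common project then receives at least $Th-w\ge Th/2$. By exchangeability, the expected total funding of the $M$ common projects is at least

$$\frac{MTh}{8}\ \ge\ \frac{T\rho^2}{64K}\ >\ 1.$$

This exceeds the budget. ∎

## 4 Approval Ballots

In this section voter $i$ reports a nonempty set $A_i\subseteq[m]$ and has utility $x(A_i)$. Definition 1 and $\mathrm{ineff}(f)$ carry over unchanged.

Call a division *proportional* if it equals $\frac1n\sum_i v_i$ for divisions $v_i$ with $v_i(A_i)=1$. In other words, each voter's share is spent on projects she approves. Such divisions are also called decomposable [4]. Let $\mathrm{loss}(f)$ be the worst-case distance from the outcome to the nearest proportional division.

If all ballots of a set $D$ of voters are contained in $S$, then every proportional division $y$ has $y(S)\ge|D|/n$. By (1),

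$$d(x,y)\ge2\bigl(|D|/n-x(S)\bigr). \tag{4}$$

### 4.1 Upper Bound

The upper bound follows by mixing two familiar mechanisms.

**Theorem 4.** For every $\alpha\in[0,2]$, some truthful, anonymous and neutral mechanism has $\mathrm{ineff}(f)\le\alpha$ and $\mathrm{loss}(f)\le2-\alpha$.

*Proof.* Let $f_0$ divide the budget equally among the projects with the most approvals. It is truthful and Pareto optimal [1, 3]. Let $f_1$ divide each voter's share $1/n$ equally over her ballot. It is truthful and proportional. Both mechanisms are anonymous and neutral.

Utilities are linear, so $f=(1-\frac\alpha2)f_0+\frac\alpha2f_1$ is truthful. Its outcome is within $\alpha$ of that of $f_0$ and within $2-\alpha$ of that of $f_1$. ∎

### 4.2 Lower Bound

**Theorem 5.** Let $f$ be a truthful, anonymous and neutral mechanism for approval ballots, and let $k=\min\{n,m\}$.

(a) If $f$ is Pareto optimal, then in some profile at most $4nk^{-1/20}$ voters have positive utility. Consequently, $\mathrm{loss}(f)\ge2-8k^{-1/20}$.

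(b) In general, $\mathrm{loss}(f)\ge2-240\,\mathrm{ineff}(f)-o(1)$, where the last term depends only on $k$ and vanishes as $k\to\infty$.

**Overview.** We build a configuration of nine points and nine lines in which two voters can exclude one ninth of an arbitrarily large population. We then take a product of $L$ copies. The same population takes part in every copy, so $2L$ voters exclude all but a fraction $(8/9)^L$ of it.

**Points and lines.** Let

$$Q=\{(q_1,q_2,q_3)\in\mathbb Z_3^3:q_1+q_2+q_3=0\},\qquad\Lambda=\{1,2,3\}\times\mathbb Z_3.$$

The *point* $q$ lies on the *line* $(e,z)$ if $q_e=z$. We call $e$ the *direction* of this line. Every point lies on exactly one line of each direction. For distinct directions $e$ and $e'$, put

$$B(e,e')=\{(e,0),(e,1),(e,2),(e',1),(e',2)\}.$$

No line in $B(1,2)\cap B(2,1)$ passes through the origin $(0,0,0)$.

**The profile.** Let $L=\lfloor\frac{19}{20}\log_9k\rfloor$. We may assume $L\ge1$, since otherwise (a) is trivial and (b) is unaffected. Identify $9^L\le m$ of the projects with the sequences in $\Lambda^L$. Nobody approves any other project. There are three kinds of voters.

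- For each $j\in[L]$ there are two *guards*. The first approves the projects whose $j$-th line is in $B(1,2)$. The second approves those whose $j$-th line is in $B(2,1)$.
- For each word $(q^1,\dots,q^L)\in Q^L$ there are $\lfloor(n-2L)/9^L\rfloor$ *residents*. They approve the projects whose $j$-th line passes through $q^j$ for every $j$.
- The remaining voters, fewer than $9^L$, approve all of $\Lambda^L$.

The number of voters who are not residents is at most

$$2L+9^L\le2nk^{-1/20}. \tag{5}$$

**Lemma 4.** In this profile, every guard has utility at least $1-6\,\mathrm{ineff}(f)$.

*Proof.* Fix $j$. Let the first guard of coordinate $j$ misreport by using $B(3,1)$ in place of $B(1,2)$, and let $x$ be the resulting outcome. The two guards of this coordinate now use $B(3,1)$ and $B(2,1)$.

Consider two maps of $Q$: the translation by $(0,1,-1)$, and the exchange of the last two entries. Both map lines to lines.

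- The translation fixes each line of direction $1$ and cycles the lines within each other direction. It preserves both $B(3,1)$ and $B(2,1)$.
- The exchange fixes each line of direction $1$ and swaps directions $2$ and $3$. It swaps $B(3,1)$ and $B(2,1)$.

Applied to coordinate $j$ of every project, either map permutes the residents' ballots and the two guards' ballots, and preserves all other ballots. By anonymity and neutrality, $x$ is invariant under both maps.

A *fiber* is a set of nine projects that agree outside coordinate $j$. By invariance, the six projects of a fiber with $j$-th direction $2$ or $3$ all receive the same amount in $x$.

Now let $y$ be any Pareto optimal division for the misreported profile. We claim that in each fiber, $y$ gives zero to at least one of these six projects. Otherwise, remove some $\beta>0$ from each of the six, and add $2\beta$ to each of the three projects of direction $1$. The effects are as follows.

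- A resident approves either nothing in the fiber or one project of each direction, so her utility is unchanged.
- Each guard of coordinate $j$ loses $3\beta$ and gains $4\beta$ on her reported ballot.
- Every other voter approves all of the fiber or none of it, so her utility is unchanged.

This is a Pareto improvement, which proves the claim. Also, $y$ gives nothing to projects outside $\Lambda^L$.

Let $E$ be the set of projects in $\Lambda^L$ whose $j$-th direction is $1$. Summing over the fibers and the projects outside $\Lambda^L$ gives $d(x,y)\ge(1-x(E))/6$. Since $y$ was arbitrary,

$$x(E)\ge1-6\,\mathrm{ineff}(f).$$

The first guard truly approves all of $E$, so truthfulness gives her at least this utility in the original profile. For the second guard, exchange directions $1$ and $2$ throughout. ∎

*Proof of Theorem 5.* Let $x$ be the outcome of the profile, and put $\alpha=\mathrm{ineff}(f)$. A project whose $j$-th line passes through the origin is disapproved by a guard of coordinate $j$. By Lemma 4, for each $j$ these projects receive at most $12\alpha$ in total.

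(a) Here $\alpha=0$. Every resident whose word contains the origin therefore has utility zero. The fraction of words that avoid the origin is

$$(8/9)^L\le\tfrac98\,k^{-\frac{19}{20}\log_9(9/8)}\le\tfrac98\,k^{-1/20}.$$

Together with (5), this bounds the number of voters with positive utility by $4nk^{-1/20}$. For the loss, apply (4) to the voters with utility zero and the union of their ballots.

(b) Let $S$ be the set of projects with at least $L/10$ lines through the origin. Summing over $j$ gives $(L/10)\,x(S)\le12\alpha L$, so $x(S)\le120\alpha$.

Let $D$ be the set of residents whose word contains the origin at least $L/10$ times. Their ballots are contained in $S$. In a uniformly random word, each entry is the origin independently with probability $1/9$. By the law of large numbers and (5), $|D|/n=1-o(1)$. The result follows from (4). ∎

## 5 Discussion

For $\ell_1$ preferences and $m\ge n$, the worst-case unfairness of utilitarian mechanisms is shared, up to a vanishing term, by every truthful and Pareto optimal mechanism. A sufficiently small constant amount of inefficiency changes little. The preference model matters here: under Leontief utilities, truthfulness, efficiency and fairness are compatible [5].

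Our results say nothing about mechanisms that are far from Pareto optimal. In particular, we do not settle the question of [6] whether an arbitrary truthful mechanism can have $\ell_1$-loss bounded away from $2$. We also do not know whether the $O(\sqrt{n\log n})$ exceptional voters can be reduced to a constant without symmetry. The exponents in Theorems 3 and 5 are not optimized, and these two results are informative only for very large instances.

For approval ballots, two restrictions remain. Our proof uses anonymity and neutrality, and it bounds the distance from proportional divisions. It does not give distance $2-o(1)$ from the larger set of divisions with individual fair share, because the excluded residents have overlapping ballots. Removing either restriction would bring the result in line with what we prove for budget aggregation.

## References

[1] H. Aziz, A. Bogomolnaia and H. Moulin. Fair mixing: the case of dichotomous preferences. EC 2019. arXiv:1712.02542.

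[2] H. Aziz, P. Lederer and J. Vollen. Approximate strategyproofness in approval-based budget division. arXiv:2605.11736, 2026.

[3] A. Bogomolnaia, H. Moulin and R. Stong. Collective choice under dichotomous preferences. *Journal of Economic Theory* 122, 2005.

[4] F. Brandl, F. Brandt, D. Peters and C. Stricker. Distribution rules under dichotomous preferences: two out of three ain't bad. EC 2021.

[5] F. Brandt, M. Greger, E. Segal-Halevi and W. Suksompong. Optimal budget aggregation with star-shaped preference domains. arXiv:2402.15904, 2024.

[6] I. Caragiannis, G. Christodoulou and N. Protopapas. Truthful aggregation of budget proposals with proportionality guarantees. AAAI 2022. arXiv:2203.09971.

[7] J. Cembrano, R. Freeman, U. Schmidt-Kraepelin and M. Utke. Social welfare in budget aggregation. arXiv:2602.23027, 2026.

[8] M. de Berg, R. Freeman, U. Schmidt-Kraepelin and M. Utke. Truthful budget aggregation: beyond moving-phantom mechanisms. arXiv:2405.20303, 2024.

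[9] C. Duddy. Fair sharing under dichotomous preferences. *Mathematical Social Sciences* 73, 2015.

[10] R. Freeman, D. M. Pennock, D. Peters and J. Wortman Vaughan. Truthful aggregation of budget proposals. *Journal of Economic Theory* 193, 2021.

[11] R. Freeman and U. Schmidt-Kraepelin. Project-fair and truthful mechanisms for budget aggregation. AAAI 2024. arXiv:2309.02613.

[12] P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. EC 2010.
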